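# Condensation of Extreme Particles under the CVaR-Penalized Lipschitz-KL Loss for Power-Law Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gamage et al. fine-tune generative models toward heavy-tailed targets by moving particles down the Lipschitz-regularized KL divergence plus a Conditional Value-at-Risk (CVaR) penalty. We determine how much of the tail this loss can place on $M$ particles. Our setting is an exactly known, smooth power-law target of index $\nu>1$ in fixed dimension $d\ge2$, with an exact critic and $M\to\infty$.

For all penalty hyperparameters, and for any law-invariant convex risk measure in place of CVaR, a global minimizer has at most one particle beyond radius $CM^{1/(d+\nu)}$. A true sample has order $M^{d/(d+\nu)}$ there. For isotropic Student-$t$ targets with $\nu<2d/(d-1)$ and a fixed smoothed CVaR penalty at a high level, the exceptional particle has radius of order $M^{(d+1)/(d+\nu)}$, polynomially beyond the largest true sample.

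Local optimization does not avoid the failure. With the radial risk function, every stationary configuration misstates some exceedance count by a power of $M$. With $m$ unsmoothed CVaR levels, the best log-scale tail error at a stationary configuration has order $(\log M)/m$, up to an additive constant. Thus order $\log M$ levels are necessary and sufficient for bounded error.

## 1 Introduction

A simulator of floods or financial losses should produce rare events of the right size and in the right number. Lipschitz maps of light-tailed noise cannot do this for power laws [16]. Generative particle algorithms [2, 3] instead move a finite set of samples along the gradient of a Lipschitz-regularized divergence [4], which stays finite for heavy-tailed targets.

Gamage, Gu, Zhang, Chen, Katsoulakis and Rey-Bellet [1] observe that these algorithms stop short of the tail, and attribute this to the scarcity of extreme training data. Their algorithm, CVaR-GPA, descends the loss

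$$
\mathcal F(Q)=D^L_{\rm KL}(Q\|P)+\lambda\big(\mathrm{CVaR}^{P,g}_{\alpha,h}-\mathrm{CVaR}^{Q,g}_{\alpha,h}\big)^2,\qquad g(x)=|x|, \tag{1.1}
$$

until the kinetic energy of the particles is small. They prove that the target $P$ is the only minimizer, and that the target statistic can be estimated at a dimension-free rate. They also propose other risk functions and spectral risk measures as extensions.

The output of the algorithm, however, is a set of $M$ particles, and uniqueness of the minimizer among all measures does not say which such sets the loss prefers. We answer this question for power-law targets of index $\nu>1$ in dimension $d\ge2$. Our tail error is the largest absolute log-ratio between generated and true exceedance counts, each increased by one. We prove the following.

**(I)** For the radial risk function and any single convex risk measure, every configuration with sufficiently small kinetic energy has tail error at least $c\log M$. This includes all local minimizers. With $m$ unsmoothed CVaR levels the bound is $c(\log M)/m-C$, and geometrically spaced levels attain this order (Theorem 3.2 and Proposition 3.3).

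**(II)** For a single convex risk measure of any norm, a global minimizer has at most one particle beyond $CM^{1/(d+\nu)}$, with $C$ independent of the penalty (Theorem 4.1). Placing two particles beyond the $(1-\varepsilon)$-quantile therefore requires $M\gtrsim\varepsilon^{-1-d/\nu}$, whereas independent sampling requires order $\varepsilon^{-1}$.

**(III)** With the scaling $\alpha=1-k/M$, $\lambda\propto1-\alpha$ of [1], the exceptional particle sits at asymptotically $k$ times the target CVaR (Theorem 5.1). For isotropic Student-$t$ targets and a fixed high level $\alpha$, we find the exact orders of the two largest radii for every $\nu\ne2d/(d-1)$ (Theorem 5.2). In particular, the radius in (II) is sharp.

One mechanism underlies all three. The divergence charges an isolated particle at radius $r$ about $(d+\nu)\log r$, which is concave in $r$, while the risk measure is convex. Merging several extremes into one can therefore preserve the risk and lower the divergence.

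These results use the true target, so scarce data are not the cause. A version of (II) also holds with $N$ training samples once $N$ exceeds $M$ by a polylogarithmic factor (Corollary 4.2). We make no claim about neural critics or about the empirical loss with $N=M$, which is minimized by copying the training set. Our results thus do not contradict the experiments of [1].

The closest earlier idea is due to Kwa, Thomas and Garriga-Alonso [7]. They show that a little remote mass can raise the mean of a heavy-tailed law arbitrarily, at arbitrarily small KL cost. This is related to the single-big-jump principle [8]. Their objective rewards departure from the reference law. Here the loss is correctly specified, and the outlier appears because there are finitely many particles.

A second related subject is quantization. Bourne, Schmitzer and Wirth [9] develop the cell description of semi-discrete unbalanced transport that we adapt in Lemma 2.3. They also show that optimal quantizers on bounded planar domains may neglect regions of low density; see [10] for a related effect with discrete targets. Pagès and Sagna [11] study the largest radius of classical quantizers, and [12, 13] treat equal weights. These works have no risk penalty. In Appendix A we borrow a greedy construction of Chevallier [13]. We also apply Stein's identity at a stationary particle configuration, as Liu and Wang [14] do for a different algorithm.

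Section 2 describes the loss on particle configurations. Sections 3, 4 and 5 establish (I), (II) and (III), and Section 6 concludes.

## 2 The loss functional on finitely many particles

**Assumption 2.1.** We have $d\ge2$, $\nu>1$ and $\beta:=d+\nu$. The target $P$ has a $C^1$ density with

$$
p(x)\asymp(1+|x|)^{-\beta},\qquad |\nabla\log p(x)|\le \frac{C}{1+|x|},\qquad \lim_{|x|\to\infty}x\cdot\nabla\log p(x)=-\beta .
$$

This covers Student-$t$ laws with any location and nonsingular scale matrix, and it is in force throughout. Constants $c,C$, the symbols $O,o,\asymp$, and the threshold for "$M$ large" depend only on $P$ and $L$ unless stated otherwise. We always take $M$ large and write

$$
R=M^{1/\beta},\qquad \ell=\log^2M,\qquad \mu=MP,\qquad \bar\Psi(s)=P(|x|>s),\qquad \hat x=x/|x| .
$$

The assumption gives

$$
\bar\Psi(s)\asymp(1+s)^{-\nu},\qquad p(y)\le C(1+|x-y|)^\beta p(x). \tag{2.1}
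$$

A configuration $X=(x_1,\dots,x_M)$ has empirical measure $Q_X$ and radii $r_i=|x_i|$, labelled so that $r_1\ge r_2\ge\cdots$.

**Error metric.** With $n_X(s)=\#\{i:r_i>s\}$, define

$$
\mathcal E(X)=\sup_{s\ge0}\left|\log\frac{1+n_X(s)}{1+M\bar\Psi(s)}\right| .
$$

The tail error in [1] averages such log-ratios over fixed quantiles. Ours includes every quantile that $M$ particles can resolve. For an independent sample from $P$ it is bounded in probability [17, Chapter 10].

**Risk penalties.** A *convex risk statistic* is a function $\rho:\mathbb R^M\to\mathbb R$ that is symmetric, convex and coordinatewise nondecreasing. Every law-invariant convex risk measure, and hence every spectral one, defines such a statistic on empirical measures. So does

$$
\mathrm{CVaR}^{Q,g}_{\alpha,h}=\min_{a\in\mathbb R}\Big\{a+\frac{\mathbb E_Q\,\psi_h(g-a)}{1-\alpha}\Big\}, \tag{2.2}
$$

where $\psi_0(u)=u^+$ and $\psi_h(u)=h\log(1+e^{u/h})$ for $h>0$ [5, 6]. We consider losses

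$$
\mathcal F(X)=D^L_{\rm KL}(Q_X\|P)+\Pi(\rho_1,\dots,\rho_m), \tag{2.3}
$$

where $\Pi\ge0$ is continuous and the convex risk statistics $\rho_j$ are evaluated at $(g(x_1),\dots,g(x_M))$. The penalty may depend on $M$ and $P$ in any way. The loss (1.1) is an instance with $m=1$.

**Lipschitz-regularized KL divergence.** By [4], $D^L_{\rm KL}(Q\|P)$ is the supremum of $\mathbb E_Q\phi-\log\mathbb E_Pe^\phi$ over $L$-Lipschitz $\phi$. Optimizing over additive constants shows that it is also the supremum of $\mathbb E_Q\phi+1-\mathbb E_Pe^\phi$. For a configuration of $n\le M$ points, put

$$
H(X)=\sup_{\theta\in\mathbb R^n}\Big\{\sum_i\theta_i+n-\int e^{\phi_\theta}d\mu\Big\},\qquad \phi_\theta(y)=\max_i\{\theta_i-L|x_i-y|\}, \tag{2.4}
$$

and $H(\emptyset)=0$. Since $\phi_\theta$ is the smallest $L$-Lipschitz function with $\phi(x_i)\ge\theta_i$, we have $H(X)=MD^L_{\rm KL}(Q_X\|P)$ when $n=M$. Define also

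$$
U(x)=-\log\int e^{-L|x-y|}d\mu(y)=\beta\log\frac{1+|x|}{R}+O(1), \tag{2.5}
$$

where the estimate follows from (2.1).

**Lemma 2.2 (Cost of a particle).** *For any probability measure $P$, the supremum in (2.4) is attained, and every maximizer satisfies*

$$
\int e^{\phi_\theta}d\mu=n,\qquad H(X)=\sum_i\theta_i,\qquad \theta_i\le U(x_i)+\log M .
$$

*If $n<M$, then for every $x$,*

$$
U(x)\le H(X\cup x)-H(X)\le U(x)+1+\log M. \tag{2.6}
$$

*Proof.* We have $\int e^{\phi_\theta}d\mu\ge e^{\theta_i-U(x_i)}$ for each $i$. Hence the objective tends to $-\infty$ as $|\theta|\to\infty$, and it has a maximizer. Differentiating along $(1,\dots,1)$ gives the first identity, and the next two claims follow.

For the lower bound in (2.6), append the weight $U(x)$ to a maximizer for $X$ and use $e^{\max(a,b)}\le e^a+e^b$. For the upper bound, delete the weight $\theta_x$ from a maximizer for $X\cup x$. This gives $H(X\cup x)-H(X)\le\theta_x+1$. ∎

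The function $H$ is continuous and at least $\sum_iU(x_i)$, so $\mathcal F$ has minimizers whenever $g$ is continuous. By (2.5) and (2.6), inserting a particle at the origin raises $H$ by at most a constant $C_0$.

**Lemma 2.3 (Cells).** *There are a maximizer $\theta$, with $\phi=\phi_\theta$, and probability measures*

$$
\gamma_i(dy)\propto\mathbf 1_{A_i}(y)e^{-L|x_i-y|}p(y)\,dy,\qquad A_i=\{y:\phi(y)=\theta_i-L|x_i-y|\},
$$

*such that $\gamma:=\sum_i\gamma_i=e^\phi\mu$. Moreover:*

1. *If $X'$ is a configuration and $\gamma_i'$ are probability measures, one for each of its points, with $\sum_i\gamma_i'\le\gamma$, then*
$$
H(X')\le\sum_i\int\big(L|x_i'-y|+\phi(y)\big)\,d\gamma_i'(y). \tag{2.7}
$$
*Equality holds for $X'=X$ and $\gamma_i'=\gamma_i$. In particular, $H(X\setminus x_i)\le H(X)-\theta_i$.*
2. *We have $\gamma_i(|y-x_i|>\ell/4)\le M^{-5}$.*
3. *If $n<M$ and $\operatorname{dist}(x,X)\ge\ell$, then $H(X\cup x)-H(X)\le U(x)+2$.*

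*Proof.* By concavity and symmetry, some maximizer gives coincident points equal weights. Since $d\ge2$, cells of distinct points overlap in null sets. Differentiating in the common weight at $x_i$ shows that $\gamma(A_i)$ is the multiplicity of $x_i$. Let $\gamma_i$ be the normalized restriction of $\gamma$ to $A_i$.

(1) Let $\theta',\phi'$ be optimal for $X'$, and put $\gamma'=\sum_i\gamma_i'$. Then $\theta_i'\le L|x_i'-y|+\phi'(y)$ for all $y$, and

$$
\int(\phi'-\phi)\,d\gamma'\le\int(e^{\phi'-\phi}-1)\,d\gamma'\le\int e^{\phi'}d\mu-|X'|=0 .
$$

This proves (2.7). For $x_i'=x_i$ and $\gamma_i'=\gamma_i$, the $i$th integral equals $\theta_i$.

(2) Lemma 2.2 gives $e^{\theta_i}\le C/p(x_i)$. By (2.1), $\gamma_i$ has density at most $CMe^{-L|x_i-y|/2}$.

(3) Use the cells of $X\cup x$ and let $B=B(x,\ell/2)$. By (2) and (2.1),

$$
1+o(1)\ge\gamma(B)\ge e^{\theta_x}\int_Be^{-L|x-y|}d\mu=(1-o(1))e^{\theta_x-U(x)} .
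$$

Now use $H(X\cup x)-H(X)\le\theta_x+1$. ∎

## 3 Terminal states of the particle flow

In this section $g(x)=|x|$ and $\Pi$ is $C^1$. The exact critic $\phi$ has a conical peak at each particle, so $\nabla\phi(x_i)$ does not exist. The gradient of the particle loss is the average of $\nabla\phi$ over the cell:

$$
G_i=L\int e_i(y)\,d\gamma_i(y),\qquad e_i(y)=\frac{x_i-y}{|x_i-y|}.
$$

Indeed, with $\gamma_i'=\gamma_i$, the right side of (2.7) is a $C^1$ majorant of $H$ that touches it at $X$ with gradient $(G_i)$. Thus $G=\nabla H$ wherever $H$ is differentiable. For $x_i\ne0$, the velocity $-M\nabla_{x_i}\mathcal F$ is

$$
v_i=-G_i+b_i\hat x_i,\qquad b=-M\sum_j(\partial_j\Pi)\,\xi^j,\qquad \xi^j\in\partial\rho_j(r_1,\dots,r_M).
$$

We call $X$ *terminal* if, for some choice of subgradients, its kinetic energy satisfies

$$
\mathcal K:=\frac1{2M}\sum_{x_i\ne0}|v_i|^2\le\frac{M^{-1-2/\nu}}{\log M}. \tag{3.1}
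$$

A local minimizer of $\mathcal F$ remains one when $H$ is replaced by its majorant. By Clarke's chain rule [15], it has $\mathcal K=0$ for some subgradients, so it is terminal.

**Lemma 3.1 (Force on an isolated cluster).** *Let $\log^3M\le|z|\le M^2$. Let $I$ be a nonempty set of particles within distance $|z|/\log M$ of $z$, and at distance at least $\ell$ from all other particles. Then*

$$
\frac1{|I|}\sum_{i\in I}\hat z\cdot G_i=(1+o(1))\frac{\beta}{|z|}.
$$

*Proof.* Take a $1$-Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ within distance $\ell/4$ of the cluster and to $0$ beyond distance $\ell/2$. Since $\int\nabla(\chi e^\phi p)=0$,

$$
\int\chi\nabla\phi\,d\gamma=-\int\chi\nabla\log p\,d\gamma-\int\nabla\chi\,d\gamma .
$$

By Lemma 2.3(2), the last integral is $O(M^{-4})$, and $\chi\gamma$ differs from $\sum_{i\in I}\gamma_i$ by $O(M^{-4})$ in total variation. Also $\nabla\phi=Le_i$ almost everywhere on $A_i$. The left side is therefore $\sum_{i\in I}G_i+O(M^{-4})$.

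On the support of $\chi$ we have $|y-z|\le2|z|/\log M$. Assumption 2.1 then gives $-z\cdot\nabla\log p(y)=\beta+o(1)$, which proves the claim. ∎

The inward pull of the divergence thus decreases with the radius, while the outward push of a convex risk statistic cannot decrease. They can balance at essentially one radius.

**Theorem 3.2 (Lower bound for terminal states).** *Let $g(x)=|x|$, let $\Pi$ be $C^1$, and let $X$ be terminal. Put $J=1$ if the penalty uses one convex risk statistic, and $J=2m$ if it uses $m$ unsmoothed CVaRs at arbitrary levels.*

1. *If $n_X(s/2)\le s/\log^3M$, the radii in $(s,M^{1/\nu}]$ are covered by $J$ intervals of the form $[t,(1+o(1))t]$.*
2. *We have $\mathcal E(X)\ge c(\log M)/J-C$.*

*The constants and the $o(1)$ term do not depend on the penalty or on $m$.*

*Proof.* (1) Let $z$ be a particle with $r=|z|\in(s,M^{1/\nu}]$. The hypothesis forces $r\ge\log^3M$. Join particles at distance less than $\ell$, and let $I$ be the component of $z$.

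A self-avoiding path from $z$ that stays in $\{|x|>s/2\}$ until its last step has at most $n_X(s/2)$ steps. It therefore ends within $s/\log M$ of $z$. Hence no path leaves this region, and Lemma 3.1 applies to $I$.

By (3.1), $|v_i|=o(1/r)$. Project $b_i\hat x_i=G_i+v_i$ onto $\hat z$ and sum over $I$. Since $\hat z\cdot\hat x_i=1+o(1)$, some convex combination $\bar b(z)$ of the numbers $(b_i)_{i\in I}$ satisfies

$$
\bar b(z)=(1+o(1))\,\beta/|z|. \tag{3.2}
$$

Suppose there is one statistic, so that $b=\kappa\xi$ for a scalar $\kappa$ and a subgradient $\xi$. Monotonicity gives $\xi\ge0$, so $\kappa>0$ by (3.2). The subgradient inequality for a transposition of coordinates gives $(\xi_i-\xi_k)(r_i-r_k)\ge0$.

Let $z'$ be another particle in the range with $|z'|>(1+3/\log M)|z|$. All radii in its cluster exceed all radii in $I$, so $\bar b(z')\ge\bar b(z)$. By (3.2), $|z'|\le(1+o(1))|z|$. One interval therefore suffices.

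Now suppose there are $m$ CVaRs, and let $q_j$ be a minimizer in (2.2) for the $j$th. Then $\xi_i^j=0$ for $r_i<q_j$, and $\xi_i^j=1/((1-\alpha_j)M)$ for $r_i>q_j$. So $b_i$ is constant on each open interval of radii cut out by the $q_j$, and is zero on the lowest one.

Either $r$ is within a factor $1+2/\log M$ of some $q_j$, or its whole cluster lies in one such interval. In the second case, (3.2) gives $r=(1+o(1))\beta/b$ for one of at most $m$ values $b$. This yields $2m$ intervals.

(2) Write $E=\mathcal E(X)$. Fix $a\in(1/(1+\nu),1/\nu)$ and take $s=M^a$. Then $n_X(s/2)\le Ce^EM^{1-a\nu}$, and $1-a\nu<a$. Either $E\ge c\log M$ and we are done, or part (1) applies.

If an interval $(t,\Lambda t]\subset(s,M^{1/\nu}]$ contains no radius, then

$$
e^{2E}\ge\frac{1+M\bar\Psi(t)}{1+M\bar\Psi(\Lambda t)}\ge c\Lambda^\nu .
$$

Take $\Lambda=Ce^{2E/\nu}\ge2$ with $C$ large. Every interval $(s\Lambda^j,s\Lambda^{j+1}]$ inside $(s,M^{1/\nu}]$ then contains a radius. Each interval from part (1) meets at most two of these. Hence $(1/\nu-a)\log M\le(2J+1)\log\Lambda$, as required. ∎

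The dependence on $m$ is optimal, and it is attained by levels chosen without knowledge of $\nu$.

**Proposition 3.3 (Geometric levels).** *Let $\Lambda=\max\{2,\lceil M^{1/m}\rceil\}$. For the at most $m$ indices $j\ge0$ with $k_j:=\Lambda^j<M$, put $\alpha_j=1-k_j/M$, and let*

$$
\mathcal F(X)=D^L_{\rm KL}(Q_X\|P)+\sum_j\big(\mathrm{CVaR}^{P,g}_{\alpha_j,0}-\mathrm{CVaR}^{Q_X,g}_{\alpha_j,0}\big)^2 .
$$

*Then $\min\mathcal F\le B:=2L\,\mathbb E_P|x|$, and every $X$ with $\mathcal F(X)\le B$ satisfies $\mathcal E(X)\le C(1+(\log M)/m)$.*

*Proof.* Let $q=\bar\Psi^{-1}$, so that $1+q(u)\asymp u^{-1/\nu}$. The two CVaRs at level $\alpha_j$ are

$$
\frac M{k_j}\int_0^{k_j/M}q(u)\,du\qquad\text{and}\qquad\frac{r_1+\dots+r_{k_j}}{k_j}.
$$

The radii $r_i=M\int_{(i-1)/M}^{i/M}q$ make the penalty vanish and have mean $\mathbb E_P|x|$. Since $D^L_{\rm KL}\le L\mathcal W_1$, we get $\min\mathcal F\le B$.

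If $\mathcal F(X)\le B$, each discrepancy is at most $\sqrt B$ in absolute value. Averaging the radii over $i\le k_j$ and over $k_j<i\le k_{j+1}$ gives

$$
r_{k_j}\le C(M/k_j)^{1/\nu},\qquad r_{k_j}\ge q(k_{j+1}/M)-3\sqrt B ,
$$

the latter when $k_{j+1}<M$. Put $y=M(1+s)^{-\nu}$. For a large constant $C_1$, it follows that $n_X(s)\le k_j$ whenever $C_1y\le k_j<M$, and $n_X(s)\ge k_j$ whenever $k_{j+1}\le y/C_1$. Together with $0\le n_X(s)\le M$, this gives

$$
c\Lambda^{-2}\le\frac{1+n_X(s)}{1+y}\le C\Lambda .
$$

Since $y\asymp M\bar\Psi(s)$, the claim follows. ∎

## 4 Minimizers of the loss functional

For global minimizers we can say more, and we can allow anisotropic risk functions. Call $g$ *star-shaped* if it is continuous and nonnegative, $g(0)=0$, and $g(tx)\ge tg(x)$ for $t\ge1$. Norms and positive parts of linear portfolio losses are examples.

**Theorem 4.1 (At most one extreme particle).** *There is a constant $K$, depending only on $P$ and $L$, such that the following hold for every loss (2.3) with $m=1$ and star-shaped $g$.*

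1. *Every configuration satisfies $n_X(KR)\le\log M+M(\mathcal F(X)-\min\mathcal F)$.*
2. *Every minimizer satisfies $r_2\le2KR$. Consequently $\mathcal E(X)\ge\frac{d}{d+\nu}\log M-C$.*

*Proof.* Let $I$ be a set of $n\ge2$ particles beyond radius $KR$, and let $x$ maximize $g$ among them. Replace them by $n-1$ particles at the origin and one at $tx$.

At $t=1$ the statistic has not increased, by monotonicity. At $t=n$ we have $g(tx)\ge\Sigma:=\sum_{i\in I}g(x_i)$. The vector $(g(x_i))_{i\in I}$ is a convex combination of permutations of $(\Sigma,0,\dots,0)$, so at $t=n$ the statistic has not decreased. By continuity, some $t\in[1,n]$ gives a configuration $X'$ with exactly the original penalty.

Remove the particles of $I$, insert those at the origin, and insert $tx$ last. Lemma 2.2 and (2.5) give

$$
\begin{aligned}
H(X')-H(X)&\le-\sum_{i\in I}U(x_i)+(n-1)C_0+U(tx)+1+\log M\\
&\le-(n-1)(\beta\log K-C)+\beta\log n+C+\log M .
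\end{aligned}
$$

If $tx$ is at distance at least $\ell$ from the other particles of $X'$, Lemma 2.3(3) removes the term $\log M$. Since $\log n\le n-1$, we can fix $K$ so that, for all $n\ge2$,

$$
M\big(\mathcal F(X')-\mathcal F(X)\big)\le
\begin{cases}-n+\log M&\text{always},\\ -n&\text{if $tx$ is isolated in this sense.}\end{cases} \tag{4.1}
$$

Taking for $I$ all particles beyond $KR$ proves (1).

A minimizer therefore has at most $\log M$ radii above $KR$. So $[KR,2KR]$ contains an open interval of length $KR/(1+\log M)\ge\ell$ with no radius in it. Let $I$ consist of the particles beyond this gap. If $|I|\ge2$, the second case of (4.1) contradicts minimality. Hence $r_2\le2KR$. Finally, $M\bar\Psi(2KR)\asymp M^{d/\beta}$ gives the bound on $\mathcal E$. ∎

**Corollary 4.2 (Finitely many target samples).** *Replace $P$ in the divergence by the empirical measure of $N\ge M$ independent samples. After enlarging $K$, the following holds with probability at least $1-1/N$, simultaneously for all penalties in Theorem 4.1. Every minimizer has at most $\log M$ radii in*

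$$
\Big(KR,\ \frac{c\,(N/\log N)^{1/\beta}}{\log M}\Big].
$$

If $N\ge CM(\log M)^{\beta+1}$, this interval contains $(KR,2KR]$, where $M$ true samples have order $M^{d/\beta}$ radii.

*Proof.* Let $\widehat U$ be the empirical version of $U$, and put $\bar R=2c(N/\log N)^{1/\beta}$. For $z\in\mathbb Z^d$ with $|z|\le\bar R$, consider the sum of $e^{-L|z-Y_j|}\in[0,1]$ over the samples $Y_j$. Its mean is at least $24\log N$ if $c$ is small. By Chernoff's bound, it is within a factor $2$ of its mean except with probability $2N^{-3}$.

There are at most $N$ such points $z$, and $U,\widehat U$ are $L$-Lipschitz. Hence, with probability at least $1-1/N$, the estimate (2.5) holds for $\widehat U$ throughout $B(0,\bar R)$.

If the interval contained more than $\log M$ radii, merge $n=\lfloor\log M\rfloor+1$ of these particles as above. The new particle lies in $B(0,\bar R)$. The first case of (4.1) used only Lemma 2.2 and (2.5), so it applies and strictly lowers the loss. ∎

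## 5 Choice of the level $\alpha$

We now locate the exceptional particle for the loss (1.1). Constants may depend on the hyperparameters held fixed. Write $\Delta$ for the target CVaR minus the CVaR of $Q_X$, so that $M\mathcal F=H+M\lambda\Delta^2$. By (2.5) and (2.6),

$$
\text{moving one particle to any point of norm at most $M^2$ raises $H$ by at most $C\log M$.} \tag{5.1}
$$

We begin with the scaling used in [1], where $k=3$.

**Theorem 5.1 (Extreme level).** *Fix $k\ge1$, $h\ge0$ and $\lambda_0>0$. Let $\alpha=1-k/M$ and $\lambda=\lambda_0(1-\alpha)$. Every $M$-particle minimizer of (1.1) satisfies*

$$
r_1=k\,\mathrm{CVaR}^{P,g}_{\alpha,0}+O(R)\asymp M^{1/\nu},\qquad r_2=O(R).
$$

*Proof.* We have $\psi_h(u)\ge u^+$ and $\psi_h(u-h\log M)\le u^++h/M$. By (2.2), smoothing therefore changes any CVaR at this level by $O(\log M)$.

By Theorem 4.1, $r_2=O(R)$. If $x_1$ is moved to radius $r$, the CVaR of the configuration is thus $r/k+O(R)$. The target CVaR has order $M^{1/\nu}\gg R$, so some $r=O(M^{1/\nu})$ makes the discrepancy vanish. Minimality and (5.1) give $\lambda_0k\Delta^2\le C\log M$, which proves the claim. ∎

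One might hope that a fixed level, which averages over a positive fraction of the particles, would spread the correction among them. The next theorem shows that it can instead send the outlier much further out.

**Theorem 5.2 (Fixed level).** *Let $p(x)\propto(1+|x|^2/\nu)^{-\beta/2}$, with $d\ge2$, $\nu>1$ and $\nu\ne2d/(d-1)$. Fix $h,\lambda>0$. There is $\alpha_0<1$ such that, for each fixed $\alpha\in[\alpha_0,1)$, every $M$-particle minimizer of (1.1) satisfies $r_2\asymp M^{1/(d+\nu)}$ and*

$$
r_1\asymp\begin{cases}
M^{(d+1)/(d+\nu)},&\nu<2d/(d-1),\\
M^{1-1/d},&\nu>2d/(d-1),\ d\ge3,\\
M^{1/(d+\nu)},&\nu>4,\ d=2.
\end{cases}
$$

The proof is in Appendix A. In the first two cases, $r_1$ exceeds the scale $M^{1/\nu}$ of the largest true sample by a power of $M$. For the benchmark $d=2$, $\nu=3/2$ of [1], the largest true samples have order $M^{2/3}$. The minimizer has one particle at order $M^{6/7}$ and all the others within order $M^{2/7}$.

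## 6 Conclusion

For the power-law targets considered here, one convex risk measure of the radius cannot make a stationary particle configuration reproduce the whole tail, even with exact knowledge of the target. At a global minimizer it places at most one particle beyond order $M^{1/(d+\nu)}$. A dimension-free estimate of the target statistic therefore does not give a dimension-free number of particles. Penalizing several CVaR levels separately does recover the radial exceedance counts within constant factors, and order $\log M$ levels is optimal. We do not know whether the one-particle conclusion extends to all local minimizers.

## References

[1] T. Gamage, H. Gu, Z. Zhang, Z. Chen, M. A. Katsoulakis, L. Rey-Bellet. Fine-tuning generative models for extreme events via CVaR-penalized Wasserstein gradient flows. arXiv:2608.11544, 2026.

[2] H. Gu, P. Birmpa, Y. Pantazis, L. Rey-Bellet, M. A. Katsoulakis. Lipschitz-regularized gradient flows and generative particle algorithms for high-dimensional scarce data. *SIAM J. Math. Data Sci.* 6, 2024.

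[3] Z. Chen, H. Gu, M. A. Katsoulakis, L. Rey-Bellet, W. Zhu. Robust generative learning with Lipschitz-regularized α-divergences allows minimal assumptions on target distributions. *Inf. Inference* 14, 2025.

[4] P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM COCV* 28, 2022.

[5] R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26, 2002.

[6] D. P. Kouri, T. M. Surowiec. Risk-averse PDE-constrained optimization using the conditional value-at-risk. *SIAM J. Optim.* 26, 2016.

[7] T. Kwa, D. Thomas, A. Garriga-Alonso. Catastrophic Goodhart: regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. *NeurIPS*, 2024.

[8] S. Foss, D. Korshunov, S. Zachary. *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, 2013.

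[9] D. P. Bourne, B. Schmitzer, B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

[10] G. Böcherer, B. C. Geiger. Optimal quantization for distribution synthesis. arXiv:1307.6843.

[11] G. Pagès, A. Sagna. Asymptotics of the maximal radius of an $L^r$-optimal sequence of quantizers. arXiv:0806.0918.

[12] F. Quattrocchi. Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924.

[13] J. Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. *J. Appl. Probab.* 55, 2018.

[14] Q. Liu, D. Wang. Stein variational gradient descent as moment matching. *NeurIPS*, 2018.

[15] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[16] P. Jaini, I. Kobyzev, Y. Yu, M. Brubaker. Tails of Lipschitz triangular flows. *ICML*, 2020.

[17] G. R. Shorack, J. A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

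## Appendix A: Proof of Theorem 5.2

We show that the ordinary particles leave a CVaR deficit of order $\delta$, defined below, which the outlier then has to carry. Let $X$ be a minimizer, and put

$$
S=4KR,\qquad \delta=R^{1-\nu}+M^{-1/d},\qquad \eta=\sqrt{(\log M)/M}.
$$

Since $\beta>3$, we have $\eta R\log M\to0$. In the first two cases of the theorem, $M\delta$ has the order claimed for $r_1$, and $\eta\log M=o(\delta)$.

Write $\mathcal C(X)$ for the smoothed CVaR of $Q_X$, and $q_X$ for the minimizer in (2.2). Define $q_P$ likewise. With $\sigma(t)=1/(1+e^{-t})$, formula (2.2) gives

$$
\frac{\partial\mathcal C}{\partial r_i}=\frac{\sigma((r_i-q_X)/h)}{(1-\alpha)M},\qquad \mathcal C(X)\ge\max\{q_X,\ r_1/M\}. \tag{A.1}
$$

It also shows that the smoothed CVaR is $(1-\alpha)^{-1}$-Lipschitz for $\mathcal W_1$. Let $X^0$ be $X$ with $x_1$ moved to radius $\min(r_1,S)$, and let $\Delta^0$ be its discrepancy. Then $0\le\Delta^0-\Delta\le Cr_1/M$.

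### A.1 A priori bounds

Empirical measures of independent samples converge to $P$ in $\mathcal W_1$, so $\min\mathcal F\to0$. Hence $\Delta\to0$, $H(X)=o(M)$ and $r_1=O(M)$.

If $\Delta>0$, moving $x_1$ outward cancels the discrepancy at a radius $O(M)$. By (5.1), we therefore have $\Delta\le C\eta$ in every case. The first-order condition at $x_i\ne0$ is

$$
G_i=b_i\hat x_i,\qquad b_i=\frac{2\lambda\Delta}{1-\alpha}\,\sigma\Big(\frac{r_i-q_X}h\Big).
$$

By Theorem 4.1, $r_2\le S/2$. If $r_1>S$, Lemma 3.1 with $I=\{1\}$ gives $b_1>0$. Thus

$$
\Delta>0\quad\text{or}\quad X=X^0. \tag{A.2}
$$

For $i\ge2$, moving $x_i$ to the origin raises $H$ by at most $C_0-\theta_i$. It raises $\Delta$ by an amount in $[0,CR/M]$, and so raises $M\lambda\Delta^2$ by at most $C(\eta R+R^2/M)=o(1)$. Hence $\theta_i\le C$ for $i\ge2$.

For $s=1,2,4,\dots$ up to $S$, let

$$
I_s=\{i\ge2:s\le1+r_i<2s\},\qquad\gamma^s=\sum_{i\in I_s}\gamma_i .
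$$

The density of $\gamma^s$ with respect to $\mu$ is at most $C\exp(-L\min_{i\in I_s}|x_i-y|)$. Integrating this bound, and taking $N_s=C_2Ms^{-\nu}$ with $C_2$ large, we get

$$
|I_s|\le N_s,\qquad\gamma^s(|y|>2s+t)\le N_se^{-Lt}\quad(t\ge0). \tag{A.3}
$$

### A.2 Sizes of the cells

**Lemma A.1.** *Let $t_i=\int|x_i-y|\,d\gamma_i$. Then*

$$
\int|x_i-y|^2d\gamma_i\le Ct_i\le C',\qquad \sum_it_i\ge cM^{1-1/d},\qquad \sum_{i\in I_s}t_i\le CsN_s^{1-1/d}.
$$

*Proof.* Since $\phi$ is $L$-Lipschitz, $A_i$ contains the segment from $x_i$ to each of its points. For every unit vector $e$ and every $b\in(0,\infty]$,

$$
\int_0^bt^{d+1}e^{-Lt}p(x_i+te)\,dt\le C\int_0^bt^de^{-Lt}p(x_i+te)\,dt .
$$

This is immediate for $b\le1$. For $b>1$, both sides have order $p(x_i)$ by (2.1). Integration over $e$ gives the second-moment bound, and Jensen's inequality then gives $t_i\le C$.

Next, $H(X)=L\sum_it_i+MD_{\rm KL}(\gamma/M\|P)$, so both terms are $o(M)$. For small $c$, the balls $B(x_i,cM^{-1/d})$ together have $P$-measure at most $1/4$. By Pinsker's inequality they have $\gamma$-measure at most $M/2$. This proves the lower bound.

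For the last bound, we split $\gamma^s$ greedily into unit masses, as in [13]. Suppose mass $j\ge2$ remains. By (A.3), at least $j/2$ of it lies within radius $a_j=2s+L^{-1}\log(2N_s/j)$. Cover this ball by at most $j/2$ cubes of side at most $Ca_jj^{-1/d}$. One cube carries mass at least $1$; assign a unit of that mass to its center. Assign the final unit to the origin, at cost at most $Ca_1$ by (A.3). The total transport cost is

$$
T'\le C\sum_{j\le N_s}a_jj^{-1/d}\le CsN_s^{1-1/d}.
$$

Replace the particles of $I_s$ by these new points, and put $T=\sum_{i\in I_s}t_i$. By (2.7), $H$ rises by at most $L(T'-T)$. The empirical measure moves by at most $(T+T')/M=o(1)$ in $\mathcal W_1$. Since $\Delta\to0$, the term $M\lambda\Delta^2$ rises by at most $o(1)(T+T')$. Minimality gives $T\le2T'$. ∎

### A.3 A Stein identity

For $a\in\mathbb R$, let $f_a(x)=\psi_h(\min(|x|,S)-a)$.

**Lemma A.2.** *There is a Lipschitz field $w(x)=\tau(|x|)\hat x$, with $\tau\ge0$ and $w(0)=0$, such that*

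$$
\nabla\cdot(pw)=(\mathbb E_Pf_a-f_a)\,p,\qquad\|\nabla w(x)\|\le C\min(1+|x|,S),
$$

*where $C$ is independent of $a$. If $a$ is fixed and sufficiently large, then for some $c_a>0$ and all large $M$,*

$$
L\nabla w\succeq(|\nabla f_a|+c_a)\,\mathrm{Id}\quad\text{almost everywhere}.
$$

*Proof.* Let $\Psi=1-\bar\Psi$ and $\omega=\Psi'$. Set $w_s(x)=\tau_s(|x|)\hat x$, where

$$
\tau_s(r)=\frac{\Psi(\min(r,s))\,\bar\Psi(\max(r,s))}{\omega(r)}.
$$

Then $\nabla\cdot(pw_s)/p=(\omega\tau_s)'/\omega=\bar\Psi(s)-\mathbf 1_{\{r>s\}}$. So $w=\int_0^S\sigma((s-a)/h)\,w_s\,ds$ solves the equation.

The symmetric matrix $\nabla w_s$ has eigenvalues $\tau_s'$ and $\tau_s/r$. We compare them with

$$
m_s(r)=\min\Big\{1,\Big(\frac{1+r}{1+s}\Big)^\nu\Big\},
$$

using $|r\omega'/\omega|\le C$. The function

$$
\frac{\Psi(r)}{r\omega(r)}=\int_0^1t^{d-1}\Big(\frac{\nu+r^2}{\nu+t^2r^2}\Big)^{\beta/2}dt
$$

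is increasing and has order $(1+r)^\nu$. Hence $\Psi/(r\omega)\le(\Psi/\omega)'\le1+C\Psi/(r\omega)$. For $r<s$, both eigenvalues therefore have order $m_s(r)$.

For $r>s$, both are bounded in absolute value, because $\Psi\bar\Psi/(r\omega)\le C$. Moreover, $\bar\Psi/(r\omega)$ and $(\bar\Psi/\omega)'$ tend to $1/\nu$ at infinity. Thus $\|\nabla w_s\|\le Cm_s$ for all $s$, and $\nabla w_s\succeq cm_s\,\mathrm{Id}$ for $s$ above some constant $s_0$. Since $\nu>1$, integration in $s$ gives the upper bound on $\nabla w$.

For $2s_0\le a\le S/2$, we also obtain

$$
\nabla w\succeq\Big(c\int_a^{2a}m_s(r)\,ds-Ce^{-a/(2h)}\Big)\mathrm{Id}.
$$

For $r\le a/2$, the integral is at least $ca^{1-\nu}$ and $|\nabla f_a|\le e^{-a/(2h)}$. For $r>a/2$, the integral is at least $ca$ and $|\nabla f_a|\le1$. This proves the last claim for large $a$. ∎

The equation $\mathbb E_P\,\sigma((|x|-q_P)/h)=1-\alpha$ shows that $q_P\to\infty$ as $\alpha\uparrow1$. Choose $\alpha_0$ so that the last claim of Lemma A.2 applies to $a=q_P$ whenever $\alpha\ge\alpha_0$.

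Multiply the equation for $w$ by $Me^\phi$ and integrate by parts. There is no boundary term, since $e^\phi$ decays exponentially. We get

$$
M\,\mathbb E_Pf_a=\sum_i\int(f_a-Lw\cdot e_i)\,d\gamma_i .
$$

Using $w(x_i)\cdot G_i=b_i\tau(r_i)$, this becomes

$$
M(\mathbb E_Pf_a-\mathbb E_{Q_X}f_a)=V_a-Z_a, \tag{A.4}
$$

where

$$
V_a=\sum_i\int\Big[Le_i\cdot\big(w(x_i)-w(y)\big)-\big(f_a(x_i)-f_a(y)\big)\Big]d\gamma_i(y),\qquad Z_a=\sum_ib_i\tau(r_i).
$$

The bracket equals $|x_i-y|$ times the average of $e_i\cdot(L\nabla w\,e_i-\nabla f_a)$ along the segment from $y$ to $x_i$. Lemmas A.1 and A.2 give $V_{q_P}\ge cM^{1-1/d}$. For every $a$, they also give

$$
V_a\le CS+C\sum_{i\ge2}(1+r_i)t_i\le CS+CM^{1-1/d}\sum_{s=1,2,4,\ldots\le S}s^{2-\nu(d-1)/d}\le CM\delta .
$$

The last step uses $\nu\ne2d/(d-1)$, so that the geometric sum is dominated by its first or last term.

### A.4 Completion of the proof

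Consider

$$
D(a):=\mathbb E_P\psi_h(|x|-a)-\mathbb E_{Q_{X^0}}\psi_h(|x|-a)=\frac{V_a-Z_a}{M}+\int_S^\infty\sigma\Big(\frac{s-a}h\Big)\bar\Psi(s)\,ds,
$$

where we used (A.4). The integral is always $O(R^{1-\nu})$, and it has exactly this order for $a=q_P$. By (2.2), $D(q_P)\le(1-\alpha)\Delta^0\le D(q_{X^0})$. Therefore

$$
cM\delta-Z_{q_P}\le(1-\alpha)M\Delta^0\le CM\delta-Z_{q_{X^0}}. \tag{A.5}
$$

If $\Delta\le0$, then $Z_{q_P}\le0$, so (A.5) gives $\Delta^0>0$. This contradicts (A.2). Hence $\Delta>0$, every $Z_a$ is nonnegative, and

$$
0<\Delta\le\Delta^0\le C\delta. \tag{A.6}
$$

**The largest radius in the first two cases.** By $\Delta\le C\eta$, Lemma A.2 and (A.3),

$$
Z_{q_P}\le C\eta\Big(Sr_1+\sum_{i\ge2}(1+r_i)^2\Big)\le C\eta\big(Rr_1+M(1+R^{2-\nu})\log M\big)=o(r_1)+o(M\delta).
$$

Also $M\Delta^0\le CM\eta+Cr_1=o(M\delta)+Cr_1$. The left inequality in (A.5) now gives $r_1\ge cM\delta$.

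Conversely, as the first particle moves from radius $S$ to $r_1$, the minimizer in (2.2) stays below $\mathcal C(X)=O(1)$. The derivative in (A.1) is then at least $1/(2M)$. By (A.6),

$$
r_1\le S+2M(\Delta^0-\Delta)\le CM\delta .
$$

**The largest radius for $d=2$, $\nu>4$.** Here $\delta\asymp M^{-1/2}$. Move $x_1$ to the origin. By (A.6), the new discrepancy lies in $[0,C\delta+CS/M]$, so $M$ times the new penalty is $O(1)$. The change in $H$ is at most $C_0-U(x_1)$. Minimality gives $U(x_1)\le C$, and hence $r_1\le CR$. The matching lower bound follows from the bound on $r_2$ below.

**The second largest radius.** We have $\sum_i\theta_i=H(X)\ge0$ and $\theta_1\le C\log M$. So $\theta_i\ge-1$ for some $i\ge2$.

Suppose that $r_2\le\varepsilon R/2$ for a small fixed $\varepsilon>0$. Move $x_i$ to a point $x$ with $|x|=\varepsilon R$ and $x\cdot x_1\le0$. This point is at distance at least $\ell$ from all other particles. By Lemma 2.3, $H$ changes by at most

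$$
3+U(x)\le\beta\log\varepsilon+C .
$$

The discrepancy decreases from a positive value by at most $CR/M$, so $M\lambda\Delta^2$ rises by at most $CR^2/M=o(1)$. For small $\varepsilon$ this contradicts minimality. Thus $r_2\ge cR$, and Theorem 4.1 gives $r_2\asymp R$. ∎
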